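# Near neighbors from median projections: a short proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fagin, Kumar, and Sivakumar (SIGMOD 2003) stated that if $n$ points are ranked by proximity to a query along $O(\epsilon^{-2}\log n)$ random lines, then the point of best median rank is, with high probability, a $(1+\epsilon)$-approximate Euclidean nearest neighbor. That statement is false, as a 2008 corrigendum showed. It becomes true when the median of the ranks is replaced by the median of the projected distances.

We give a short, self-contained proof of the corrected theorem. For $0<\epsilon\le1$ and a query fixed in advance, $204\,\epsilon^{-2}\ln n$ lines give failure probability at most $1/n$. The proof rests on one comparison of arcs on a circle and needs no density estimate. It covers random unit vectors and Gaussian vectors together, and gives the $k$ nearest neighbors for all $k$ at once. We also show by a planar example that median rank guarantees no constant approximation factor.

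## 1. INTRODUCTION

In the *approximate nearest neighbor problem*, we are given a database $D$ of $n$ points in $\mathbf R^d$ and a query $q$. We seek a point of $D$ whose distance to $q$ is at most $1+\epsilon$ times the minimum. Fagin, Kumar, and Sivakumar [4] proposed treating this as an election. Each voter draws a random unit vector $r$ and ranks the points $x\in D$ by the *score* $|\langle x-q,r\rangle|$. The point of best median rank wins.

### 1.1 Median rank and median score

The main approximation theorem of that paper [4, Theorem 4] says that $\alpha\epsilon^{-2}\log n$ voters, for a suitable $\alpha$, elect a $(1+\epsilon)$-approximate nearest neighbor with probability at least $1-1/n$. **This theorem is false as printed, so we cannot prove it in that form.** Its proof assumes that a point ranked ahead of another by a majority of voters also has the better median rank, which need not hold. Andoni discovered the error. The corrigendum of Andoni, Fagin, Kumar, Pătraşcu, and Sivakumar [1] repairs the theorem by taking the median of the scores instead.

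We prove this corrected theorem (Theorem 3), keeping the approximation factor, the order of the number of voters, and the failure probability of the original statement. We also show that weakening the factor to a larger constant would not save median ranks (Proposition 4). The instance optimality theorem of [4] is a separate result, which we do not treat.

### 1.2 The present proof vs. earlier ones

The closest earlier work is [1]. Estimating a norm by a median of absolute projections goes back to Indyk [6]. The usual analysis identifies the distribution of a projection, locates its median, bounds the density near that median, and then applies a Chernoff bound and a union bound. As I recall it, [1] follows this route with Gaussian vectors, and its counterexample is designed for small $\epsilon$. Only the opening of [1] was available to me, so these details are from memory.

We keep the last two steps and replace the first three. We choose a window $[t,(1+\epsilon)t]$ that a projection misses from below and from above with the same probability $a$. A comparison of arcs then gives

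$$1-2a\ \ge\ \epsilon a^2 .$$

Neither $t$ nor the dimension appears in this inequality, so the position of the window never has to be found. For Gaussian vectors the saving is modest, since their density is easy to bound. For the unit vectors used in [4], it removes the need for density estimates uniform in $d$.

Reducing a question about projections to arcs on a circle is Kleinberg's idea [7]. He compares two points with each other, whereas we compare one point with a fixed window. Counting the projections that fall in a fixed window also underlies the hashing scheme of Huang et al. [5]. Our inequality is similar in spirit to Borell's dilation inequality [2]. None of these results is used in the proofs.

### 1.3 Organization

Section 2 proves the corrected theorem. Section 3 gives the counterexample for median ranks, and Section 4 concludes.

## 2. FRAMEWORK AND PROOF

### 2.1 Preliminaries

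A *random direction* is a vector in $\mathbf R^d$ that is either uniform on the unit sphere or standard Gaussian. One of these two distributions is fixed throughout.

A *median* of $m$ numbers is any value such that at least $m/2$ of the numbers are at most that value and at least $m/2$ are at least that value. This covers the usual conventions for even $m$. Given a query $q$ and directions $r_1,\dots,r_m$, define

$$\operatorname{medscore}(x)=\operatorname{median}\bigl(|\langle x-q,r_1\rangle|,\dots,|\langle x-q,r_m\rangle|\bigr).$$

We need the following familiar case of Chernoff's bound [3], which has a direct counting proof.

**PROPOSITION 1.** *If $m$ independent events each have probability $a\le1/2$, then the probability that at least $m/2$ of them occur is at most $e^{-m(1-2a)^2/2}$.*

PROOF. There are at most $2^m$ outcomes in which at least $m/2$ events occur, and each has probability at most $(a(1-a))^{m/2}$. The total is at most $(4a(1-a))^{m/2}$, and $4a(1-a)=1-(1-2a)^2\le e^{-(1-2a)^2}$. $\square$

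### 2.2 Near neighbors by median score

The only geometric fact we need is that the balanced window holds a fair share of the probability.

**LEMMA 2.** *Let $d\ge2$, let $\epsilon>0$, and put $\lambda=1+\epsilon$. Let $X$ be the absolute value of the first coordinate of a random direction. There are $t>0$ and $a$ such that*

$$\Pr[X\le t]=\Pr[X>\lambda t]=a\qquad\text{and}\qquad 1-2a\ge\frac{\epsilon}{(1+\sqrt\lambda)^2}.$$

PROOF. The difference $\Pr[X\le t]-\Pr[X>\lambda t]$ increases continuously from $-1$ to $1$. Choose $t$ where it vanishes, and let $a$ be the common value.

Let $Y$ be the absolute value of the second coordinate. By rotation invariance, $(X,Y)=(\rho\sin\theta,\rho\cos\theta)$, where $\theta$ is uniform on $[0,\pi/2]$ and independent of $\rho$. On a circle of radius $\rho>\lambda t$, convexity of the arcsine gives $\arcsin(\lambda t/\rho)\ge\lambda\arcsin(t/\rho)$. So the arc on which $t<X\le\lambda t$ is at least $\epsilon$ times as long as the arc on which $X\le t$. Averaging over $\rho$, and using $\rho\ge Y$, we get

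$$1-2a=\Pr[t<X\le\lambda t]\ \ge\ \epsilon\Pr[X\le t,\ \rho>\lambda t]\ \ge\ \epsilon\Pr[X\le t,\ Y>\lambda t].$$

The last probability is at least $a^2$. In the Gaussian case, $X$ and $Y$ are independent. On the sphere, $Y$ is $\sqrt{1-X^2}$ times a nonnegative variable independent of $X$, so conditioning on $X\le t$ can only make $Y>\lambda t$ more likely.

Thus $1-2a\ge\epsilon a^2$, which is the same as $(1-a)^2\ge\lambda a^2$. Hence $a\le1/(1+\sqrt\lambda)$, and $1-2a\ge(\sqrt\lambda-1)/(\sqrt\lambda+1)=\epsilon/(1+\sqrt\lambda)^2$. $\square$

The case $k=1$ of the next theorem is the corrected form of [4, Theorem 4].

**THEOREM 3.** *Fix a set $D$ of $n\ge2$ points in $\mathbf R^d$, a query $q\in\mathbf R^d$, and $\epsilon>0$. Let $r_1,\dots,r_m$ be independent random directions, where*

$$m\ge\alpha\,\epsilon^{-2}\ln n,\qquad \alpha=6\bigl(1+\sqrt{1+\epsilon}\bigr)^4 .$$

*(For $\epsilon\le1$ we have $\alpha<204$.) List $D$ as $z_1,\dots,z_n$ by increasing medscore, and as $w_1,\dots,w_n$ by increasing distance to $q$, breaking ties arbitrarily. Then with probability at least $1-1/n$,*

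$$\|z_k-q\|\le(1+\epsilon)\,\|w_k-q\|\qquad\text{for all }k.$$

PROOF. Translate so that $q=0$. If $d=1$, every voter's scores are proportional to the true distances, and the claim is immediate. Otherwise take $\lambda,t,a$ from Lemma 2. We show that with probability at least $1-1/n$, every $x\in D$ satisfies

$$t\|x\|\ \le\ \operatorname{medscore}(x)\ \le\ \lambda t\|x\|. \tag{1}$$

This is trivial for $x=0$. For $x\ne0$, the $m$ scores of $x$ are independent and, by rotation invariance, each is distributed as $\|x\|X$. If (1) fails, then at least half of them are below $t\|x\|$, or at least half are above $\lambda t\|x\|$. By Proposition 1 and Lemma 2, each alternative has probability at most $e^{-m(1-2a)^2/2}\le n^{-3}$. Summing over $D$ bounds the failure probability by $2n^{-2}\le1/n$.

Now assume (1) for all $x\in D$, and fix $k$. Some $w$ among $w_1,\dots,w_k$ is not among $z_1,\dots,z_{k-1}$. Then

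$$t\|z_k\|\le\operatorname{medscore}(z_k)\le\operatorname{medscore}(w)\le\lambda t\|w\|\le\lambda t\|w_k\|. \qquad\square$$

The window appears only in the analysis. To compute $z_1,z_2,\dots$, keep the sorted lists and cursors of [4], but always read the smallest unread score over all the lists. Output a point as soon as it has been seen in more than half of them. This happens when its $(\lfloor m/2\rfloor+1)$-th smallest score is read, and that score is a median.

## 3. WHY MEDIAN RANKS FAIL

Let $\operatorname{medrank}(x)$ be the median of the ranks of $x$ in the $m$ lists, where each list sorts $D$ by increasing score. In the following example, many distant points take turns getting ahead of the nearest neighbor.

**PROPOSITION 4.** *For every $C\ge1$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $d\ge2$, there are a query and a set of $n$ points in $\mathbf R^d$ such that, with $m$ independent random directions and with probability at least $1-2e^{-cm}$, every point of minimum medrank is more than $C$ times as far from the query as the nearest neighbor.*

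PROOF. Fix an integer $h>2C$, and let $n\ge n_0=h^2+2$. In the plane of the first two coordinates, take

$$q=(0,0),\qquad w=(2,0),\qquad x_j=(j,-h)\quad(0\le j\le n-2).$$

Every $x_j$ is more than $C$ times as far from $q$ as $w$ is.

The first two coordinates of a random direction are almost surely proportional to $(1,\tan\theta)$, with $\theta$ uniform on $(-\pi/2,\pi/2)$. Put $u=h\tan\theta$. Up to a common positive factor, $w$ has score $2$ and $x_j$ has score $|j-u|$.

If $u<1/2$, then $x_0$ is ahead of every other $x_j$, so its rank is at most $2$. This has probability

$$\frac12+\frac1\pi\arctan\frac1{2h}>\frac12 .$$

If $-1<u<n-1$, then at least two of the $x_j$ have score below $2$, so the rank of $w$ is at least $3$. Since $n-1\ge h^2+1$, this has probability at least

$$\frac1\pi\Bigl(\arctan\frac1h+\arctan\frac{h^2+1}{h}\Bigr)>\frac1\pi\Bigl(\arctan\frac1h+\arctan h\Bigr)=\frac12 .$$

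Both margins over $1/2$ depend only on $h$. Apply Proposition 1 to the complementary events. For some $c=c(h)>0$, with probability at least $1-2e^{-cm}$, each of the two events occurs in more than half the lists. Then $\operatorname{medrank}(x_0)\le2<3\le\operatorname{medrank}(w)$, so every winner is one of the $x_j$. $\square$

Take $C=1+\epsilon$ and $m=\lceil\alpha\epsilon^{-2}\log n\rceil$. For every fixed $\epsilon>0$ and $\alpha>0$, the median rank rule then fails on this example with probability tending to $1$ as $n\to\infty$.

## 4. CONCLUSIONS

Median scores approximate Euclidean nearest neighbors because a single window, scaled by the distance to the query, serves every point. The inequality $1-2a\ge\epsilon a^2$ shows that this window holds enough probability, without locating it. A rank also depends on where the other points project, and Proposition 4 shows that this dependence rules out any constant-factor guarantee for median ranks.
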